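# The minimax risk of regression on a Poisson process, for any number of chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on a Poisson point process in $[0,1]^d$ when the regression function is a sum of $\delta$ chaos with $s$-Hölder kernels. The mean measure is unknown, and we assume only that its mass is at most $\Lambda$. For noise with bounded conditional variance, we prove that the minimax risk is of order
$$\sum_{k=1}^{\delta}\frac{\Lambda^k}{k!}\,n^{-2s/(2s+dk)},$$
with constants independent of $n$ and of $\delta\in\{1,2,\dots,\infty\}$. We also find the exact order under a polynomial moment condition on the noise. A single estimator, which uses no parameter of the model, attains all these rates. For fixed $\delta$, this removes the logarithmic loss and the separation condition from the theorems of Cadre, Klutchnikoff and Massiot [*ESAIM: PS* **21** (2017) 138–158]. For $\delta=\infty$, it determines up to a constant factor a risk of size $\exp\big(-(2+o(1))\sqrt{(s/d)\ln n\ln\ln n}\,\big)$.

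## 1. Introduction

### 1.1. Regression on a point process

With an infinite-dimensional covariate, metric smoothness of the regression function typically yields only logarithmic rates (see Mas [13] and Meister [14]). For a Poisson covariate, Cadre and Truquet [5] proposed to impose smoothness on the kernels of the chaos expansion instead. For bounded responses and infinite expansions, they found that the logarithm of the risk of their estimator is of order $-\sqrt{\ln n\ln\ln n}$.

Cadre, Klutchnikoff and Massiot [4] considered a fixed number $\delta$ of chaos, Lipschitz kernels, and a parametric intensity that is Lipschitz and bounded away from zero. Their upper bound is $((\ln n)^{2+2\varepsilon}/n)^{2/(2+d\delta)}$, and their lower bound is $n^{-2/(2+d\delta)}$. They adapt to $\delta$ when the norms of all $\delta$ kernels are bounded away from zero.

For a standard Brownian covariate, whose law is known, Bertin and Klutchnikoff [2] obtained the exact rate for a fixed and known number of chaos. They also proved adaptation to the smoothness with a logarithmic loss, and an upper bound for infinite expansions. Biau [3] recently studied the related problem of regression on uniformly sampled subsets of fixed size of a finite set. To our knowledge, no matching minimax bounds were available for a Poisson covariate when the number of chaos is infinite or grows with $n$.

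### 1.2. The minimax problem

Let $\mathbb X=[0,1]^d$, with Lebesgue measure $\lambda$. Let $\mathcal S_m$ be the set of counting measures on $\mathbb X$ with $m$ points, counted with multiplicity, and let $\mathcal S=\bigcup_{m\ge0}\mathcal S_m$. We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with law $\mathbb P$. Here $X$ is a Poisson process on $\mathbb X$ with finite mean measure $\mu$, and $Y$ is real and square integrable. We write
$$N=X(\mathbb X),\qquad r(X)=\mathbb E(Y\mid X),\qquad v(X)=\operatorname{var}(Y\mid X).$$
The risk of an estimator $\tilde r$ is $R_n(\tilde r,r)=\mathbb E\|\tilde r-r\|^2$, where $\|\cdot\|$ is the norm of $\mathbb L^2(\mathbb P_X)$.

We determine the minimax risk up to a factor that depends neither on $n$ nor on $\delta$. For fixed $\delta$, this improves [4] in four ways:

- There is no logarithmic factor, and every smoothness $s>0$ is covered.
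- The mean measure may be singular or atomic, and need not belong to a parametric family.
- Adaptation to $\delta$, and to all other parameters, requires no separation condition.
- A polynomial moment replaces the exponential moment. Proposition 2.2 shows why this matters.

The main difficulty is uniformity in $\delta$. A factor $C^k$ in the variance of the $k$th chaos can be absorbed by multiplying its bandwidth by a constant. A factor growing with $k$ in the bias cannot be absorbed in this way. We therefore need an approximation bound and a family of perturbations whose leading constants are free of $k$ (Lemmas 5.2 and 6.1).

### 1.3. The chaos expansion

Let $f$ be a bounded symmetric measurable function on $\mathbb X^k$. If $\xi\in\mathcal S_m$ has points $x_1,\dots,x_m$, put
$$U_kf(\xi)=\sum_{S\subset\{1,\dots,m\},\ |S|=k}f(x_S),\qquad x_S=(x_i)_{i\in S}.$$
For $k=0$, $f$ is a constant and $U_0f=f$. Write $\mu^if$ for the function obtained by integrating $i$ variables of $f$ against $\mu$. The multiple Wiener–Itô integral $I_k(f)$ is given by
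$$\frac1{k!}I_k(f)=\sum_{j=0}^k\frac{(-1)^{k-j}}{(k-j)!}\,U_j(\mu^{k-j}f)(X).\tag{1.1}$$
It satisfies the isometry
$$\mathbb E\,I_k(f)I_l(g)=\mathbf 1_{\{k=l\}}\,k!\int fg\,\mathrm d\mu^{\otimes k},\tag{1.2}$$
and thereby extends to square integrable kernels. There are unique symmetric $f_k\in\mathbb L^2(\mu^{\otimes k})$, with $f_0=\mathbb EY$, such that
$$r(X)=\sum_{k\ge0}\frac1{k!}I_k(f_k)\quad\text{in }\mathbb L^2.\tag{1.3}$$
These facts are in Last and Penrose [11, Chaps. 12 and 18]. Given $N=m$, the points of $X$ are i.i.d. with law $\nu=\mu/\mu(\mathbb X)$. If $\mu=0$, we set $\nu=\lambda$.

### 1.4. Organization of the paper

Section 2 describes the model and compares it with that of [4]. Section 3 constructs an estimator and states matching upper and lower bounds. Section 4 gives the adaptive result. The proofs are in Sections 5–7.

## 2. Model

For $s>0$, let $\underline s$ be the largest integer strictly smaller than $s$. The Hölder norm on $\mathbb X$ is
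$$\|g\|_{(s)}=\max_{|\alpha|\le\underline s}\ \sup|\partial^\alpha g|+\max_{|\alpha|=\underline s}\ \sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{|x-y|^{s-\underline s}}.$$
For a symmetric measurable $f$ on $\mathbb X^k$, we measure smoothness in one point at a time:
$$\|f\|_{(s)}=\sup_{y\in\mathbb X^{k-1}}\|f(\cdot,y)\|_{(s)}.$$
For $k=0$, we set $\|f\|_{(s)}=|f|$.

Fix $s,\Lambda,\sigma>0$, $B\ge1$, an exponent $p$, and positive numbers $(L_k)_{k\ge0}$ such that
$$1+\frac{2s}d<p\le\infty,\qquad B^{-1}\le\frac{L_{k+1}}{L_k}\le B.\tag{2.1}$$
For $\delta\in\{1,2,\dots,\infty\}$, let $\mathcal P_\delta$ be the set of laws of $(X,Y)$ such that, for some versions of the kernels in (1.3),
$$\mu(\mathbb X)\le\Lambda,\tag{2.2}$$
$$\|f_k\|_{(s)}\le L_k\ \text{ for all }k\ge0,\qquad f_k=0\ \text{ for }k>\delta,\tag{2.3}$$
$$\|v\|_{\mathbb L^p(\mathbb P_X)}\le\sigma^2.\tag{2.4}$$
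For $p=\infty$, condition (2.4) bounds the conditional variance. For finite $p$, it follows from $\mathbb E|Y-r(X)|^{2p}\le\sigma^{2p}$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d,s,p,\Lambda,\sigma,B,L_0$, and **never on $n$, $\delta$, $\mathbb P$ or the order of a chaos**. The notations $O(\cdot)$ and $n^{o(1)}$ are uniform in the same sense.

**Remark 2.1.** The class $\mathcal P$ of [4] is contained in $\mathcal P_\delta$ with $s=1$, $p=4$ and a constant sequence $(L_k)$. To see this, rescale its compact domain into the unit cube, and extend each kernel by McShane's formula, followed by truncation and symmetrization. Condition (2.4) holds because $\mathbb Ev(X)^4\le\mathbb EY^8$.

The response in [4] satisfies $\mathbb EY^2e^{u|Y|}\le M$. The next proposition explains why we do not keep this assumption.

**Proposition 2.2.** *Suppose that the kernels in (1.3) are bounded, and that the last one that is nonzero in $\mathbb L^2$ has finite order $\delta\ge2$. Then $\mathbb Ee^{u|Y|}=\infty$ for every $u>0$.*

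*Proof.* There is a bounded probability density $g$ with respect to $\nu$ such that $\int f_\delta\,\mathrm d(g\nu)^{\otimes\delta}\ne0$. Otherwise, taking $g$ proportional to $\sum_{i\le\delta}t_i\mathbf 1_{A_i}$ with $t_i>0$, and extracting the coefficient of $t_1\cdots t_\delta$, we would find that $f_\delta$ integrates to zero on every measurable rectangle.

By (1.1), $r=U_\delta f_\delta+O(m^{\delta-1})$ on $\mathcal S_m$, where in this proof the constants may depend on $\mathbb P$. Hence $|\int r\,\mathrm d(g\nu)^{\otimes m}|\ge am^\delta$ for some $a>0$ and all large $m$. Two applications of Jensen's inequality give
$$\mathbb Ee^{u|Y|}\ge\mathbb Ee^{u|r(X)|}\ge\mathbb P(N=m)\,(\sup g)^{-m}\,e^{uam^\delta}.$$
Since $\ln\mathbb P(N=m)\sim-m\ln m$, the right-hand side tends to infinity. $\square$

Thus the class of [4], read literally, contains only regression functions with at most one nonconstant chaos, the first. For $\delta\ge2$, the lower bound in [4, Thm. 3.3] requires a weaker moment condition, such as (2.4).

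## 3. Minimax properties for known parameters

### 3.1. The estimator

We estimate $r$ separately on each $\mathcal S_m$, and we never estimate $\mu$.

Our starting point is the predictor of Vovk [18] and Azoury and Warmuth [1], which adds the query point to the design with response zero. We use the leave-one-out analysis of Forster and Warmuth [7]. Yang, Kuchibhotla and Tchetgen Tchetgen [19] applied this approach to series regression when $\mathbb E(Y^2\mid X)$ is bounded. Here $r$ and $v$ are unbounded, so we must also control individual leverages. We do so by fitting a few design points with coarser models. This is related to the result of Cohen *et al.* [6] that reweighting a few rows of a matrix makes all its leverages small.

**A graded smoother.** Let $T=\lfloor\log_2(n+1)\rfloor$. Fix $m$ and finite-dimensional spaces $V_0,\dots,V_T$ of bounded measurable functions on $\mathcal S_m$. Fix also $\pi_1\ge\dots\ge\pi_{T+1}>0$ with $(n+1)\pi_{T+1}<1$. To predict at $\xi\in\mathcal S_m$, put
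$$X_0=\xi,\qquad \mathcal I=\{0\le i\le n:X_i\in\mathcal S_m\}.$$
A *grading* is a map $\tau:\mathcal I\to\{0,\dots,T\}$ that takes each value $t\ge1$ at most $(n+1)\pi_t$ times. Let $H^\tau$ be the orthogonal projection of $\mathbb R^{\mathcal I}$ onto
$$\big\{(g_{\tau(i)}(X_i))_{i\in\mathcal I}:\ g_0\in V_0,\dots,g_T\in V_T\big\}.$$
For $0\le t\le T$ and $y\in\mathbb R_+^{\mathcal I}$, set
$$b_t=\lfloor(n+1)\pi_{t+1}\rfloor+1,\qquad M_t(y)=\frac1{b_t}\max_{S\subset\mathcal I,\ |S|\le b_t}\ \sum_{i\in S}y_i.$$
Let $H$ be the matrix of least Frobenius norm among the convex combinations of the $H^\tau$ that satisfy
$$\sum_{i\in\mathcal I}H_{ii}y_i\le\sum_{t=0}^T\dim(V_t)\,M_t(y)\quad\text{for all }y\in\mathbb R_+^{\mathcal I}.\tag{3.1}$$
Lemma 5.4 shows that $H$ exists. The prediction is
$$\tilde r(\xi)=\sum_{i\in\mathcal I\setminus\{0\}}H_{0i}Y_i.\tag{3.2}$$

**The spaces.** Fix an integer $\beta\ge1$. For $j\ge0$, let $E_j$ be the space of piecewise polynomials of degree less than $\beta$ on the dyadic partition of $\mathbb X$ into cubes of side $2^{-j}$. These spaces are nested. For $k\ge1$ and $J\ge0$, let $W_{k,J}$ be the space of symmetric elements of
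$$\sum_{\substack{a_1,\dots,a_k\ge0\\ a_1+\dots+a_k\le k}}E_{J+a_1}\otimes\dots\otimes E_{J+a_k}.\tag{3.3}$$
This is a sparse tensor space in the sense of Smolyak [16], built on top of level $J$. For $J<0$, put $W_{k,J}=\{0\}$.

A tuning parameter $\vartheta=(A,\beta,(J_k)_{k\ge1})$ consists of integers $A,\beta\ge1$ and $J_k\ge-1$. It defines
$$J(k,m,t)=J_k-t-\Big\lceil\frac{\log_2((m-k)!)}{\beta}\Big\rceil,$$
$$V_{m,t}=\mathbb R+\sum_{k=1}^mU_k\big(W_{k,J(k,m,t)}\big),\qquad\pi_{m,t}=\frac{2^{-\beta t}}{A^m\,m!}.$$
If $m!\le n$, we define $\tilde r_\vartheta$ on $\mathcal S_m$ as the graded smoother with spaces $(V_{m,t})_t$ and proportions $(\pi_{m,t})_t$. If $m!>n$, we set $\tilde r_\vartheta=0$ on $\mathcal S_m$.

### 3.2. Results

With the convention $1/\infty=0$, put
$$w_k=\frac{L_k^2\Lambda^k}{k!},\qquad h_k=\Big(\frac{(k!)^{1/p}}n\Big)^{1/(2s+dk)},\qquad\rho_n(\delta)=\sum_{k=1}^\delta w_k\,h_k^{2s}.\tag{3.4}$$
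Let also $K=\lceil(\ln(n+1))^{2/3}\rceil$.

**Theorem 3.1.** *There are an integer $A\ge1$ and constants $\eta\in(0,1]$ and $C$, independent of $n$ and $\delta$, with the following property. Take $\beta=\lfloor2s\rfloor+1$ and*
$$J_k=\begin{cases}\lfloor\log_2(\eta/h_k)\rfloor&\text{if }k\le\min(K,\delta)\text{ and }h_k\le\eta,\\-1&\text{otherwise.}\end{cases}$$
*Then, for all $n\ge1$ and all $\delta\in\{1,2,\dots,\infty\}$,*
$$\sup_{\mathbb P\in\mathcal P_\delta}R_n(\tilde r_\vartheta,r)\le C\rho_n(\delta).$$

This bound is optimal for every $n$ and $\delta$.

**Theorem 3.2.** *There is $c>0$ such that, for all $n\ge1$ and all $\delta\in\{1,2,\dots,\infty\}$,*
$$\mathcal R_n(\delta):=\inf_{\tilde r}\sup_{\mathbb P\in\mathcal P_\delta}R_n(\tilde r,r)\ge c\,\rho_n(\delta),$$
*where the infimum is over all estimators. The bound remains true if $\mu=\Lambda\lambda$ is known and the noise is conditionally Gaussian with a suitable known variance function.*

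The resulting formula $\mathcal R_n(\delta)\asymp\rho_n(\delta)$ has a transition at
$$k_n=2\sqrt{\frac{s\ln n}{d\ln\ln n}}.$$

**Corollary 3.3.** *Fix $\varepsilon\in(0,1)$. The following hold as $n\to\infty$.*

1. *Uniformly over $1\le\delta\le(1-\varepsilon)k_n$,*
$$\mathcal R_n(\delta)\asymp\frac{L_\delta^2\Lambda^\delta}{\delta!}\,\delta^{2s/(dp)}\,n^{-2s/(2s+d\delta)}.$$
*In particular, $\mathcal R_n(\delta)\asymp n^{-2s/(2s+d\delta)}$ for fixed $\delta$.*
2. *Uniformly over $\delta\ge(1+\varepsilon)k_n$, we have $\mathcal R_n(\delta)\asymp\mathcal R_n(\infty)$.*
3. *$\ln\mathcal R_n(\infty)\sim-2\sqrt{(s/d)\ln n\,\ln\ln n}$.*

**Remark 3.4.** In [4], the kernels are bounded and Lipschitz for the Euclidean distance on $\mathbb X^k$. With $s=1$, that condition lies between (2.3) for $L_k=c/\sqrt{k+1}$ and (2.3) for $L_k=C$. Both sequences satisfy (2.1). Hence the rate $n^{-2/(2+d\delta)}$ for fixed $\delta$, and assertion 3, also hold for that notion of smoothness.

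## 4. Adaptive properties

Suppose that $2n$ observations are available; if the sample size is odd, discard one. Let $\Theta_n$ be the finite set of tuning parameters with
$$A,\beta\le K,\qquad -1\le J_k\le T\ \text{ for }k\le K,\qquad J_k=-1\ \text{ for }k>K.$$
Compute $\tilde r_\vartheta$ for every $\vartheta\in\Theta_n$ from the first $n$ observations, and let $\widehat V$ be the linear span of these functions. We aggregate them linearly on the second half of the sample, in the sense of Nemirovski [15].

To predict at $\xi\in\mathcal S$, put $X_0=\xi$. Let $H$ be the orthogonal projection onto $\{(g(X_i))_{i\in\{0,n+1,\dots,2n\}}:g\in\widehat V\}$, and set
$$\hat r(\xi)=\sum_{i=n+1}^{2n}H_{0i}Y_i.$$
This estimator uses none of $\delta,s,p,\Lambda,\sigma,B,(L_k)$.

**Theorem 4.1.** *For every choice of the parameters of Section 2, there is $C$ such that, for all $n\ge1$ and all $\delta\in\{1,2,\dots,\infty\}$,*
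$$\sup_{\mathbb P\in\mathcal P_\delta}R_{2n}(\hat r,r)\le C\rho_{2n}(\delta).$$

**Remark 4.2.** By Theorem 3.2, adaptation costs only a constant factor. We do not claim that the threshold on $p$ in (2.1) is optimal, or that $\hat r$ can be computed efficiently.

## 5. Proof of Theorem 3.1

In this section, $\mathbb P\in\mathcal P_\delta$ and $\beta=\lfloor2s\rfloor+1$. By (2.1),
$$2s<\beta<dp,\qquad C^{-k}\le L_k^2\Lambda^k\le C^k\quad(k\ge1).\tag{5.1}$$

### 5.1. Technical results

Let $\Pi_k$ be the $k$-fold tensor power of the centering operator $g\mapsto g-\int g\,\mathrm d\nu$. It is a contraction of $\mathbb L^2(\nu^{\otimes k})$, and has norm at most $2^k$ for the supremum norm. It maps $W_{k,J}$ into itself, because each $E_j$ contains the constants.

Our first lemma bounds the Hoeffding decomposition [8] of $r$ given $N=m$.

**Lemma 5.1.** *There is a version of $r$ such that, for every $m\ge0$, we have $|r|\le C(1+B)^m$ on $\mathcal S_m$, and*
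$$r=\sum_{k=0}^{\min(m,\delta)}U_k(\Pi_kg_{k,m})\quad\text{on }\mathcal S_m,$$
*where $g_{k,m}$ is symmetric and $\|g_{k,m}\|_{(s)}\le CL_k(1+B)^{m-k}$.*

*Proof.* Integrating a variable against a probability measure does not increase $\|\cdot\|_{(s)}$. Hence
$$u_j=\sum_{i\ge0}\frac{(-1)^i}{i!}\,\mu^if_{j+i}$$
satisfies $\|u_j\|_{(s)}\le e^{B\Lambda}L_j$, and $u_j=0$ for $j>\delta$. Insert (1.1) into (1.3). The double series converges absolutely at every configuration, so $\sum_jU_ju_j$ is a version of $r$. On $\mathcal S_m$, it is bounded by $e^{B\Lambda}L_0\sum_j\binom mjB^j$, which is the first claim.

Writing the identity in each variable as centering plus integration gives
$$u_j(x_S)=\sum_{R\subset S}\big(\Pi_{|R|}\,\nu^{\,j-|R|}u_j\big)(x_R).$$
A set $R$ of size $k$ lies in $\binom{m-k}i$ subsets of $\{1,\dots,m\}$ of size $k+i$. The decomposition therefore holds with
$$g_{k,m}=\sum_{i=0}^{m-k}\binom{m-k}i\,\nu^iu_{k+i}.$$
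The norm bound follows from $L_{k+i}\le B^iL_k$. $\square$

In the next lemma, the constant in (ii) depends neither on $k$ nor on $\nu$. For periodic Sobolev spaces and Lebesgue measure, approximation bounds that track the dimension were given by Kühn, Sickel and Ullrich [10].

**Lemma 5.2.** *For $k\ge1$, $J\in\mathbb Z$ and $f$ symmetric on $\mathbb X^k$:*

(i) $\dim W_{k,J}\le C^k\big(1+2^{dkJ}/k!\big)$;

(ii) $\inf_{g\in W_{k,J}}\|f-g\|_{\mathbb L^2(\nu^{\otimes k})}\le C\,2^{-sJ}\|f\|_{(s)}$;

(iii) $\inf_{g\in W_{k,J}}\sup|f-g|\le C^k\,2^{-sJ}\|f\|_{(s)}$.

*Proof.* All three claims are immediate for $J<0$, so let $J\ge0$. For $a\in\{0,1,\dots\}^k$, write $|a|=\sum_ia_i$.

(i) Let $D=\dim E_J\le C2^{dJ}$. Take a basis of $E_J$ and give its elements level $0$. For $b\ge1$, complete the basis of $E_{J+b-1}$ to a basis of $E_{J+b}$, using at most $D2^{db}$ elements of level $b$. Then $W_{k,J}$ is spanned by symmetrized tensor products, one for each multiset of $k$ basis elements with total level at most $k$.

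The number of such multisets with $k_b$ elements of level $b$, for each $b$, is at most
$$\prod_b\frac{(D2^{db}+k)^{k_b}}{k_b!}\le\frac{2^{dk}(D+k)^k}{k!}\cdot\frac{k!}{\prod_bk_b!}.$$
The multinomial coefficients sum to $\#\{a:|a|\le k\}=\binom{2k}k\le4^k$. We conclude using $(D+k)^k\le2^k(D^k+k^k)$ and $k^k\le e^kk!$.

(iii) Let $\Gamma_j$ be the $\mathbb L^2(\lambda)$-orthogonal projection onto $E_j$. By scaling, its operator norm for the supremum norm is at most $C$. Since $\underline s<\beta$, Taylor's formula on each cube gives, for functions $g$ on $\mathbb X$,
$$\sup|g-\Gamma_jg|\le C2^{-sj}\|g\|_{(s)}.\tag{5.2}$$
We have $\Gamma_J^{\otimes k}f\in W_{k,J}$ and
$$f-\Gamma_J^{\otimes k}f=\sum_{i=1}^k\big(\Gamma_J^{\otimes(i-1)}\otimes(\mathrm{Id}-\Gamma_J)\otimes\mathrm{Id}^{\otimes(k-i)}\big)f.$$
Applying (5.2) in the $i$th variable proves (iii).

(ii) Let $P_j$ be the $\mathbb L^2(\nu)$-orthogonal projection onto $E_j$. Put $Q_0=P_J$ and $Q_b=P_{J+b}-P_{J+b-1}$ for $b\ge1$. The union of the $E_j$ is dense in $\mathbb L^2(\nu)$, so $f$ is the orthogonal sum of the functions
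$$f^{[a]}=(Q_{a_1}\otimes\dots\otimes Q_{a_k})f.$$
The function $g=\sum_{|a|\le k}f^{[a]}$ is almost everywhere symmetric and has a representative in (3.3). Symmetrizing gives a representative in $W_{k,J}$. By the symmetry of $f$,
$$\|f-g\|_2^2=\sum_{|a|>k}\|f^{[a]}\|_2^2\le\sum_a\frac{|a|}k\|f^{[a]}\|_2^2=\sum_aa_1\|f^{[a]}\|_2^2=\sum_{b\ge0}\big\|\big((\mathrm{Id}-P_{J+b})\otimes\mathrm{Id}^{\otimes(k-1)}\big)f\big\|_2^2,$$
where $\|\cdot\|_2$ is the norm of $\mathbb L^2(\nu^{\otimes k})$. Since $P_j$ gives the best approximation in $E_j$, (5.2) bounds the $b$th term by $C2^{-2s(J+b)}\|f\|_{(s)}^2$. Summing over $b$ proves (ii). $\square$

The following is the leave-one-out argument of [7], in the form we need. Let $(X_0,Y_0)$ be a further independent copy of $(X,Y)$.

**Lemma 5.3.** *Let $\mathcal A\subset\mathcal S$ be measurable, and let $\mathcal I=\{0\le i\le n:X_i\in\mathcal A\}$. Let $H$ be a symmetric matrix indexed by $\mathcal I$, with eigenvalues in $[0,1]$. Assume that $H$ is a measurable function of $(X_0,\dots,X_n)$, equivariant under permutations of the indices. Define $\tilde r$ on $\mathcal A$ by (3.2), and put $\mathbf r=(r(X_i))_{i\in\mathcal I}$. Then*
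$$\mathbb E\|(\tilde r-r)\mathbf 1_{\mathcal A}\|^2\le\frac1{n+1}\,\mathbb E\Big[2|H\mathbf r-\mathbf r|^2+\sum_{i\in\mathcal I}H_{ii}\,(2r^2+v)(X_i)\Big].$$

*Proof.* By exchangeability, the left-hand side equals
$$\frac1{n+1}\,\mathbb E\sum_{i\in\mathcal I}\Big(\sum_{j\in\mathcal I\setminus\{i\}}H_{ij}Y_j-r(X_i)\Big)^2.$$
Given $X_0,\dots,X_n$, the outer sum has expectation
$$\sum_i\big((H\mathbf r-\mathbf r)_i-H_{ii}r(X_i)\big)^2+\sum_jv(X_j)\sum_{i\ne j}H_{ij}^2.$$
It remains to use $H_{ii}^2\le H_{ii}$ and $\sum_iH_{ij}^2=(H^2)_{jj}\le H_{jj}$. $\square$

**Lemma 5.4.** *The graded smoother is well defined and satisfies*
$$\begin{aligned}\mathbb E\|(\tilde r-r)\mathbf 1_{\mathcal S_m}\|^2\le{}&2\inf_{g\in V_0}\|(r-g)\mathbf 1_{\mathcal S_m}\|^2+2\sum_{t=1}^T\pi_t\inf_{g\in V_t}\sup_{\mathcal S_m}|r-g|^2\\&+\frac1n\sum_{t=0}^T\dim(V_t)\Big(\sigma^2\min\big(n+1,\pi_{t+1}^{-1}\big)^{1/p}+2\sup_{\mathcal S_m}r^2\Big).\end{aligned}\tag{5.3}$$

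*Proof.* Let $F(H,y)$ be the left-hand side of (3.1) minus its right-hand side. Given $y$, rank its entries in decreasing order. Give the index of rank $j$ the smallest grade $t$ such that $j\ge b_t$; it exists because $b_T=1$. An index of grade $t\ge1$ has rank at most $(n+1)\pi_t$, so this is a grading $\tau$.

An index $i$ of grade $t$ satisfies $y_i\le M_t(y)$. Moreover, $H^\tau$ is block diagonal, and its block of grade $t$ has trace at most $\dim V_t$. Thus $F(H^\tau,y)\le0$.

The function $F$ is continuous, affine in $H$, and concave and positively homogeneous in $y$. Apply the minimax theorem, with $H$ in the convex hull of the $H^\tau$ and $y$ in the unit simplex. It yields a matrix satisfying (3.1). The admissible matrices therefore form a nonempty compact convex set. Its element of least norm is unique, hence equivariant. That element is a semialgebraic function of the $H^\tau$, hence measurable. So Lemma 5.3 applies with $\mathcal A=\mathcal S_m$.

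For any $g_0\in V_0,\dots,g_T\in V_T$, convexity gives
$$|H\mathbf r-\mathbf r|^2\le\max_\tau|H^\tau\mathbf r-\mathbf r|^2\le\sum_{i\in\mathcal I}(r-g_0)^2(X_i)+(n+1)\sum_{t=1}^T\pi_t\sup_{\mathcal S_m}|r-g_t|^2.$$
This accounts for the first line of (5.3). The term involving $r^2$ is handled by $\operatorname{tr}H\le\sum_t\dim V_t$. Finally, apply (3.1) to $y=(v(X_i))_{i\in\mathcal I}$. Hölder's inequality gives $M_t(y)\le b_t^{-1/p}|y|_{\ell^p}$, so by (2.4),
$$\mathbb EM_t(y)\le\sigma^2\Big(\frac{n+1}{b_t}\Big)^{1/p}\le\sigma^2\min\big(n+1,\pi_{t+1}^{-1}\big)^{1/p}.\qquad\square$$

### 5.2. Proof of Theorem 3.1

We sum the three terms of (5.3) over $m$. The integer $A$ is chosen in Step 3, and $\eta$ in Step 4. Until then, the constants $C$ do not depend on them.

*Step 1: preliminary bounds.* For every $\delta$,
$$\rho_n(\delta)\ge w_1n^{-2s/(2s+d)},\qquad\text{and}\qquad\frac{2s}{2s+d}<1-\frac1p.\tag{5.4}$$
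Thus any term of size $n^{1/p-1+o(1)}$ is at most $C\rho_n(\delta)$. Since $\sum_mC^m(m!)^{-\varepsilon}<\infty$ for every $\varepsilon>0$, we have
$$\sum_{m:\ m!\le n}C^m\le n^{o(1)},\qquad\sum_{m:\ m!>n}\frac{C^m}{m!}\le n^{-1+o(1)}.\tag{5.5}$$
Now $\mathbb P(N=m)\le\Lambda^m/m!$. By Lemma 5.1 and (5.5), the sets $\mathcal S_m$ with $m!>n$ contribute at most $C\rho_n(\delta)$ to the risk.

We next show that
$$\Sigma:=\sum_{k=1}^\delta w_k2^{-2sJ_k}\le C\eta^{-2s}\rho_n(\delta).\tag{5.6}$$
For $k\le\min(K,\delta)$, we have $2^{-J_k}\le2h_k/\eta$, whether or not $h_k\le\eta$. If $\delta>K$, the remaining terms sum to at most $C\sum_{k>K}w_k\le Ce^{-K}$. In that case, for large $n$, the term $k=\lceil\sqrt{\ln n}\,\rceil\le K$ of (3.4) gives
$$\rho_n(\delta)\ge\exp\big(-C\sqrt{\ln n}\,\ln\ln n\big)\ge e^{-K}.$$
Bounded values of $n$ are covered by (5.4). This proves (5.6).

In the remaining steps we write $l=m-k$. For $1\le k\le m$,
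$$2^{-2sJ(k,m,t)}\le C\,2^{-2sJ_k}\,2^{2st}\,(l!)^{2s/\beta},\qquad 2^{dkJ(k,m,t)}\le2^{dkJ_k}\,2^{-dt}\,(l!)^{-d/\beta}.\tag{5.7}$$

*Step 2: the main bias term.* For symmetric kernels $e_k$, the functions $(\Pi_{|S|}e_{|S|})(x_S)$, indexed by distinct sets $S$, are orthogonal under $\nu^{\otimes m}$. Consequently,
$$\Big\|\sum_kU_k(\Pi_ke_k)\Big\|^2_{\mathbb L^2(\nu^{\otimes m})}\le\sum_k\binom mk\|e_k\|^2_{\mathbb L^2(\nu^{\otimes k})}.$$
In Lemma 5.1, keep the constant term and approximate each $g_{k,m}$, $k\ge1$, in $W_{k,J(k,m,0)}$ using Lemma 5.2(ii). The resulting function lies in $V_{m,0}$, because $\Pi_k$ preserves $W_{k,J}$. Hence
$$\begin{aligned}\inf_{g\in V_{m,0}}\|(r-g)\mathbf 1_{\mathcal S_m}\|^2&\le C\,\frac{\Lambda^m}{m!}\sum_{k=1}^{\min(m,\delta)}\binom mkL_k^2(1+B)^{2l}\,2^{-2sJ(k,m,0)}\\&\le C\sum_{k=1}^{\min(m,\delta)}w_k2^{-2sJ_k}\,C^l\,(l!)^{2s/\beta-1}.\end{aligned}$$
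Since $2s<\beta$, the sum over $m$ is at most $C\Sigma$.

*Step 3: the bias at positive grades.* Use Lemma 5.2(iii) instead, together with $\sup_{\mathcal S_m}|U_k(\Pi_ke)|\le4^m\sup|e|$ and the Cauchy–Schwarz inequality. We obtain a constant $C_1\ge1$ such that
$$\inf_{g\in V_{m,t}}\sup_{\mathcal S_m}|r-g|^2\le C_1^m\sum_{k=1}^{\min(m,\delta)}L_k^2\Lambda^k\,2^{-2sJ(k,m,t)}.$$
Choose $A=\lceil C_1\rceil$. By (5.7) and $m!\ge k!\,l!$,
$$\sum_m\sum_{t=1}^T\pi_{m,t}\inf_{g\in V_{m,t}}\sup_{\mathcal S_m}|r-g|^2\le C\Sigma\sum_{t\ge1}2^{(2s-\beta)t}\sum_{l\ge0}(l!)^{2s/\beta-1}\le C\Sigma.$$

*Step 4: the variance term.* By Lemma 5.2(i),
$$\dim V_{m,t}\le C^m+\sum_{1\le k\le m:\ J_k\ge0}\frac{C^k\,2^{dkJ(k,m,t)}}{k!}.$$
For the summand $C^m$, bound the minimum in (5.3) by $n+1$. By (5.5) and $T\le\log_2(n+1)$, its total contribution is at most $n^{1/p-1+o(1)}\le C\rho_n(\delta)$.

For the other summands, Lemma 5.1 and $m!\le2^mk!\,l!$ give
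$$\sigma^2\pi_{m,t+1}^{-1/p}+2\sup_{\mathcal S_m}r^2\le C^{k+l}\,(k!\,l!)^{1/p}\,2^{\beta t/p}.$$
By (5.7), their total contribution is at most
$$\sum_{k:\ J_k\ge0}\frac{C^k(k!)^{1/p}\,2^{dkJ_k}}{n\,k!}\ \sum_{l\ge0}C^l(l!)^{1/p-d/\beta}\ \sum_{t\ge0}2^{(\beta/p-d)t}.$$
The last two series converge because $\beta<dp$. If $J_k\ge0$, then $k\le\delta$ and $2^{J_k}\le\eta/h_k$. Also, $(k!)^{1/p}/n=h_k^{2s+dk}$. By (5.1), the last display is therefore at most
$$\sum_{k=1}^\delta(C_2\eta^d)^k\,w_kh_k^{2s}$$
for some constant $C_2\ge1$. With $\eta=C_2^{-1/d}$, this equals $\rho_n(\delta)$.

Adding the contributions of Steps 1–4 and using (5.6) completes the proof. $\square$

## 6. Proof of Theorem 3.2

In this section $\mu=\Lambda\lambda$, and unmarked integrals of functions on $\mathbb X^k$ are Lebesgue integrals. We use the models
$$Y=r(X)+\sqrt{v_*(N)}\,Z,\qquad v_*(m)=\sigma^2\Big(\frac{m!}{2(2\Lambda)^m}\Big)^{1/p},\tag{6.1}$$
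where $Z$ is standard normal and independent of $X$. Condition (2.4) holds: $v_*=\sigma^2$ if $p=\infty$, and $\mathbb Ev_*(N)^p=\sigma^{2p}e^{-\Lambda}$ otherwise.

### 6.1. Technical results

Products of a fixed bump function on a grid lose a factor exponential in $k$, because most of a high-dimensional cube lies near its boundary. We use a smoothed random partition instead. It is based on the Poisson sampling scheme of Li and El Gamal [12]. The idea of using consistent sampling to obtain partitions with small boundary appears in Kindler, O'Donnell, Rao and Wigderson [9].

**Lemma 6.1.** *There is a constant $C_0$, depending only on $d$ and $s$, with the following property. For every $k\ge1$ and $h\in(0,1]$, there are finitely many smooth symmetric functions $\psi_q:\mathbb X^k\to[0,1]$ such that $\psi_q\psi_{q'}=0$ for $q\ne q'$, and:*

(i) $\big\|\sum_q\epsilon_q\psi_q\big\|_{(s)}\le C_0h^{-s}$ *for all signs $\epsilon_q$;*

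(ii) $\int\psi_q^2\le k!\,C_0^k\,h^{dk}$ *for every $q$;*

(iii) $\sum_q\int\psi_q^2\ge1/(12e)$.

*Proof.* Let $\kappa$ be the probability density on $\mathbb R^d$ proportional to $\exp(-\sqrt{1+|y|^2})$. It satisfies $|\partial^\alpha\kappa|\le C_\alpha\kappa$ for every $\alpha$. Put $\kappa_h=h^{-d}\kappa(\cdot/h)$ and $c_\kappa=(\int_{\mathbb R^d}\sqrt\kappa)^2$. For $x,z\in(\mathbb R^d)^k$, define
$$\omega_z(x)=\frac1{k!}\sum_{\gamma}\prod_{i=1}^k\kappa_h(x_i-z_{\gamma(i)}),$$
where $\gamma$ runs over the permutations of $\{1,\dots,k\}$. This function is symmetric in $x$, and it is a probability density in each of $x$ and $z$. By subadditivity of the square root,
$$\Big(\int_{\mathbb R^{dk}}\sqrt{\omega_z(x)}\,\mathrm dz\Big)^2\le k!\,(c_\kappa h^d)^k=:\frac1{12t_0}.\tag{6.2}$$
The set
$$\Omega=\Big\{(z,t)\in\mathbb R^{dk}\times[t_0,\infty):\ \max_{x\in\mathbb X^k}\omega_z(x)\ge3t\Big\}$$
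is compact. Let $(z_q,t_q)_q$ be the finitely many points of a Poisson process of unit intensity on $\Omega$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Define
$$G_q=\frac{\omega_{z_q}}{t_q},\qquad\Phi_q=\frac{G_q^2}{1+\sum_{q'}G_{q'}^2},\qquad\psi_q=\chi\circ\Phi_q.$$
At each point, at most one $\Phi_q$ exceeds $1/2$. Hence $\psi_q\psi_{q'}=0$ for $q\ne q'$. We show that (i) and (ii) hold for every realization, and that (iii) holds in expectation. Some realization then satisfies all three.

(i) Consider derivatives in $x_1$. Each $G_q$ satisfies bounds
$$|\partial^\alpha G_q|\le C_\alpha h^{-|\alpha|}G_q.$$
For positive functions, such bounds pass to sums with the same constants. They pass to the product of two functions, and to the reciprocal, with new constants depending only on the old ones. Thus $|\partial^\alpha\Phi_q|\le C_\alpha'h^{-|\alpha|}$, and then $|\partial^\alpha\psi_q|\le C_\alpha''h^{-|\alpha|}$. These constants depend neither on $k$ nor on the number of points.

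All derivatives of $\psi_q$ vanish where $\Phi_q\le1/2$. So $\sum_q\epsilon_q\psi_q$ obeys the same bounds as a single $\psi_q$. Interpolating between the orders $\underline s$ and $\underline s+1$ gives (i).

(ii) If $\psi_q(x)\ne0$, then $G_q(x)>1$, so $\omega_{z_q}(x)>t_0$. By Markov's inequality, the set of such $x$ has volume at most $1/t_0$. This gives (ii).

(iii) Fix $x\in\mathbb X^k$. Let $\Omega_1\subset\Omega_2$ be the subsets of $\Omega$ where $\omega_z(x)\ge3t$ and $\omega_z(x)\ge t$, respectively. Their volumes satisfy $|\Omega_2|\le1$ and, by $\min(a,b)\le\sqrt{ab}$ and (6.2),
$$|\Omega_1|=\int_{\mathbb R^{dk}}\Big(\frac{\omega_z(x)}3-t_0\Big)_+\mathrm dz\ge\frac13-\sqrt{\frac{t_0}3}\int_{\mathbb R^{dk}}\sqrt{\omega_z(x)}\,\mathrm dz\ge\frac16.$$
With probability $|\Omega_1|e^{-|\Omega_2|}\ge1/(6e)$, the process has exactly one point in $\Omega_2$, and that point lies in $\Omega_1$.

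The sum of $G_q(x)^2$ over the points outside $\Omega_2$ is independent of this event. Its mean is at most
$$\int_{\mathbb R^{dk}}\int_{\omega_z(x)}^\infty\frac{\omega_z(x)^2}{t^2}\,\mathrm dt\,\mathrm dz=1,$$
so it is at most $2$ with probability at least $1/2$. When both events occur, some $\Phi_q(x)$ is at least $9/(1+9+2)=3/4$, and then $\psi_q(x)=1$. Thus $\mathbb E\sum_q\psi_q(x)^2\ge1/(12e)$. Integrating over $x$ finishes the proof. $\square$

**Lemma 6.2.** *For $k\ge1$ and $\psi$ bounded and symmetric on $\mathbb X^k$,*
$$\mathbb E\,\frac{(I_k(\psi)/k!)^2}{v_*(N)}\le\frac{C^k}{(k!)^{1+1/p}}\int\psi^2.$$

*Proof.* By (1.1) and the inequalities of Minkowski and Jensen, the conditional $\mathbb L^2$ norm of $I_k(\psi)/k!$ given $N=m$ is at most
$$\sum_{j\le\min(k,m)}\frac{\Lambda^{k-j}}{(k-j)!}\binom mj\Big(\int\psi^2\Big)^{1/2}\le\frac{2^m(1+\Lambda)^k}{((k-m)_+)!}\Big(\int\psi^2\Big)^{1/2}.$$
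The expectation in the lemma is therefore at most
$$\sum_{m\ge0}\frac{C^{k+m}}{(m!)^{1+1/p}\,\big(((k-m)_+)!\big)^2}\int\psi^2.$$
For $m\le k$, the denominator is at least $(m!\,(k-m)!)^{1+1/p}\ge(2^{-k}k!)^{1+1/p}$, because $1+1/p\le2$. For $m>k$, it is at least $(k!)^{1+1/p}(m-k)!$. Summing over $m$ gives the result. $\square$

### 6.2. Proof of Theorem 3.2

We apply Assouad's method (see Tsybakov [17]) to all the chaos at once. Let $\mathcal K$ be a finite subset of $\{1\le k\le\delta:h_k\le1\}$, and let $\zeta\in(0,1]$ be a constant to be chosen. For $k\in\mathcal K$, let $(\psi_{k,q})_q$ be the nonzero functions given by Lemma 6.1 with $h=\zeta h_k$. Put
$$e_{k,q}(X)=\frac{L_k(\zeta h_k)^s}{C_0\,k!}\,I_k(\psi_{k,q}),\qquad r_\epsilon=\sum_{k\in\mathcal K}\sum_q\epsilon_{k,q}\,e_{k,q},\qquad\epsilon_{k,q}\in\{-1,1\}.$$
By Lemma 6.1(i), the law (6.1) with $r=r_\epsilon$ belongs to $\mathcal P_\delta$. By (1.2), the $e_{k,q}$ are orthogonal, and Lemma 6.1(iii) gives
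$$\sum_q\|e_{k,q}\|^2\ge c\,\zeta^{2s}\,w_kh_k^{2s}.\tag{6.3}$$

Suppose that two sign vectors differ only at $(k,q)$. By Lemmas 6.2 and 6.1(ii), and since $L_k\le C^k$, the Kullback–Leibler divergence between the laws of the two samples is
$$2n\,\mathbb E\,\frac{e_{k,q}(X)^2}{v_*(N)}\le\frac{C^k\,n\,(\zeta h_k)^{2s+dk}}{(k!)^{1/p}}=C^k\zeta^{2s+dk},$$
with $C$ independent of $\zeta$. Choose $\zeta$ so that this is at most $1/2$ for all $k\ge1$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

Given an estimator $\tilde r$, put $\tilde\epsilon_{k,q}=\langle\tilde r,e_{k,q}\rangle/\|e_{k,q}\|^2$. Bessel's inequality yields
$$\|\tilde r-r_\epsilon\|^2\ge\sum_{k,q}\|e_{k,q}\|^2\,\mathbf 1\{\tilde\epsilon_{k,q}\,\epsilon_{k,q}\le0\}.$$
When $\epsilon$ is uniformly distributed, the total variation bound shows that each indicator has mean at least $1/4$. By (6.3), $\mathcal R_n(\delta)\ge c\sum_{k\in\mathcal K}w_kh_k^{2s}$. Taking the supremum over $\mathcal K$,
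$$\mathcal R_n(\delta)\ge c\sum_{1\le k\le\delta:\ h_k\le1}w_kh_k^{2s}.$$
This sum contains the term $k=1$. Since $p>1$, the omitted terms satisfy
$$\sum_{k:\ h_k>1}w_kh_k^{2s}\le\sum_{k\ge1}w_kh_k^{2s+dk}=\frac1n\sum_{k\ge1}w_k(k!)^{1/p}\le\frac Cn\le Cw_1h_1^{2s}.$$
Hence $\mathcal R_n(\delta)\ge c\rho_n(\delta)$. $\square$

### 6.3. Proof of Corollary 3.3

Stirling's formula gives $(k!)^{1/(2s+dk)}\asymp k^{1/d}$. By Theorems 3.1 and 3.2,
$$\mathcal R_n(\delta)\asymp\sum_{k=1}^\delta a_k,\qquad a_k=w_k\,k^{2s/(dp)}\,n^{-2s/(2s+dk)}.$$
By (2.1), $\ln(a_{k+1}/a_k)=D_n(k)+O(1)$, where
$$D_n(x)=\frac{2sd\ln n}{(2s+dx)(2s+dx+d)}-\ln(x+1).$$
The function $D_n$ is decreasing, and $D_n(uk_n)\sim\frac12(u^{-2}-1)\ln\ln n$ for every fixed positive $u\ne1$. Thus, for large $n$,
$$a_{k+1}\ge2a_k\ \text{ if }k\le(1-\varepsilon/2)k_n,\qquad a_{k+1}\le a_k/2\ \text{ if }k\ge(1+\varepsilon/2)k_n.$$
Assertions 1 and 2 follow, and so does $\max_ka_k\le\sum_ka_k\le Ck_n\max_ka_k$. Since $\varepsilon$ is arbitrary, the maximum is attained at some $k\sim k_n$. For such $k$,
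$$\ln a_k\sim-k\ln k-\frac{2s\ln n}{dk}\sim-2\sqrt{(s/d)\ln n\,\ln\ln n}.$$
This proves assertion 3. $\square$

## 7. Proof of Theorem 4.1

Let $\mathbb P\in\mathcal P_\delta$, and fix a finite $q$ with $1+2s/d<q\le p$. By Lemma 5.1, (2.2) and (2.4),
$$\|2r^2+v\|_{\mathbb L^q(\mathbb P_X)}\le C.$$

Condition on the first $n$ observations. Each $\tilde r_\vartheta$ is then a fixed function, bounded by $(\sum_{i\le n}Y_i^2)^{1/2}$. The projection $H$ of Section 4 is equivariant and has trace at most $|\Theta_n|$, so $\mathbb EH_{00}\le|\Theta_n|/(n+1)$. Since $0\le H_{00}\le1$, exchangeability and Hölder's inequality give
$$\frac1{n+1}\,\mathbb E\sum_iH_{ii}\,(2r^2+v)(X_i)=\mathbb E\big[H_{00}\,(2r^2+v)(X_0)\big]\le C\Big(\frac{|\Theta_n|}{n}\Big)^{1-1/q}.$$
Moreover, $\mathbb E|H\mathbf r-\mathbf r|^2\le(n+1)\|g-r\|^2$ for every $g\in\widehat V$. We take $g=0$ or $g=\tilde r_\vartheta$, apply Lemma 5.3 with $\mathcal A=\mathcal S$, and integrate over the first $n$ observations. This yields the oracle inequality
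$$R_{2n}(\hat r,r)\le2\min\Big(\|r\|^2,\ \min_{\vartheta\in\Theta_n}R_n(\tilde r_\vartheta,r)\Big)+C\Big(\frac{|\Theta_n|}n\Big)^{1-1/q}.\tag{7.1}$$

We have $|\Theta_n|=K^2(T+2)^K=n^{o(1)}$ and $1-1/q>2s/(2s+d)$. By (5.4), the last term of (7.1) is at most $C\rho_n(\delta)$.

Consider the tuning parameter of Theorem 3.1. It satisfies $J_k\le T$, because $h_k\ge1/n$. It therefore belongs to $\Theta_n$ as soon as $K\ge\max(A,\beta)$, that is, for $n\ge n_0$ with $n_0$ independent of $\delta$. For these $n$, Theorem 3.1 bounds the first term of (7.1) by $C\rho_n(\delta)$. For $n<n_0$, the same bound follows from $\|r\|^2\le C$ and (5.4). Since $\rho_n(\delta)\le2\rho_{2n}(\delta)$, the theorem is proved. $\square$
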